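# Optimal Functional Bilinear Regression without Separable Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional bilinear regression predicts a scalar from a two-way functional covariate through a coefficient surface of low rank. When the rank is one and the covariance is separable, its minimax prediction rate is known to equal the one-way rate $n^{-2r/(2r+1)}$. We remove both restrictions, defining $r$ through the one-way slices of the covariate. Suppose the eigenvalues of the two reproducing kernels decay as $k^{-2r_1}$ and $k^{-2r_2}$. Under a fourth moment condition, the one-way rate holds for every covariance if and only if $r\le r_1+r_2+1$. Above this threshold the worst case is slower by exactly $(\log n)^{1/(2r+1)}$. We also obtain the sharp worst-case dependence on a rank that may grow as a power of $n$. One estimator attains all these rates without knowing the covariance or $r$, and needs only finite noise variance. The threshold persists for covariates of any order.

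**Keywords:** functional linear regression; non-separable covariance; minimax rate; metric entropy; reproducing kernel Hilbert space.

## 1 Introduction

Functional linear regression (FLR) relates a scalar response to a random curve through $Y=\mu_0+\int X(t)\beta_0(t)\,dt+\epsilon$. When $\beta_0$ lies in a ball of a reproducing kernel Hilbert space (RKHS), the difficulty of prediction is governed by the eigenvalues of the covariance relative to the kernel. If these decay as $k^{-2r}$, the minimax excess risk from $n$ observations is of order $n^{-2r/(2r+1)}$ (Yuan and Cai, 2010; Cai and Yuan, 2012).

For a covariate on a product domain, Yang, Shao, Shen and Zhu (2025) proposed the functional bilinear regression (FBLR) model and its version with $R$ terms,

$$
Y=\mu_0+\int_{\mathcal T_1\times\mathcal T_2}X(s,t)B_0(s,t)\,ds\,dt+\epsilon,\qquad B_0(s,t)=\sum_{l=1}^R\alpha_l(s)\beta_l(t).\tag{1}
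$$

Here $X$ is centered with $\mathbb E\|X\|_{L_2}^2<\infty$, and its law is called the *design*. The noise is independent of $X$, with mean zero and variance $\sigma^2<\infty$. Their main theorem shows that the one-way rate remains optimal when $R=1$ and the covariance is separable, that is, of the form $C_\alpha(s,s')C_\beta(t,t')$. The two factors enter both their penalty and their proof. They leave open the theory for $R>1$, the choice of $R$, and covariates of higher order.

Separability fails for familiar processes such as isotropic Matérn fields. One can still apply FLR theory in the tensor product RKHS, but this ignores the rank and can lose a power of $n$ (Remark 3). Other work on smooth low-rank coefficients concerns different designs. Koltchinskii and Rangel (2013) sample the entries of a kernel on a graph uniformly. Li, Yao and Zhang (2025) treat tensors with one functional mode. Mostafaiy (2026) considers a fixed number of curves. General characterizations of minimax risk through metric entropy (Yang and Barron, 1999; Li and Neykov, 2026) leave the entropy to be computed, which is the main difficulty here.

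We measure smoothness through the *slices* $\int X(\cdot,t)\beta(t)\,dt$ and $\int\alpha(s)X(s,\cdot)\,ds$. These are the covariates of the FLR problems obtained when one coefficient function is known. The question is whether the bilinear problem is harder than its hardest slice. The article makes four contributions.

First, we answer this question without structural assumptions on the covariance. If the kernel eigenvalues decay as $k^{-2r_1}$ and $k^{-2r_2}$, the slowest minimax rate among designs with slice exponent $r$ is

$$
n^{-\frac{2r}{2r+1}}\Big(R^{2r-1}+\mathbf 1\{r>r_1+r_2+1\}\log n\Big)^{\frac1{2r+1}}.\tag{2}
$$

For $R=1$, the conclusion of Yang et al. therefore extends to all covariances up to the threshold and fails beyond it.

Second, (2) is sharp in $R$ for ranks up to a power of $n$, and the rank can be selected from the data without changing the rate.

Third, the estimator uses neither the covariance nor $r$. Its risk has exponential tails at every sample size, although the noise has only two moments.

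Lastly, for covariates with any number of modes, the same threshold is determined by the two least smooth kernels.

The proofs draw on several existing ideas. Lemma 1 is a variant of the noncommutative Maurey factorization (Lust-Piquard and Xu, 2007; Pisier and Ricard, 2017). We prove it directly because we also need a pointwise bound. Lemma 6 adapts the Gaussian perturbation arguments of Latała (2006) and Aden-Ali (2025). The logarithmic lower bound exploits the fact that polytopes with many vertices have large volume (see Carl and Pajor, 1988). The estimator combines differencing, removal of large covariates and the Huber loss, in the spirit of Pensia, Jog and Loh (2020). Its analysis uses localization as in Bartlett, Bousquet and Mendelson (2005).

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses what remains open. The appendices contain the proofs.

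## 2 Methodology

### 2.1 Notation and definitions

Let $K_1,K_2$ be continuous reproducing kernels on compact intervals $\mathcal T_1,\mathcal T_2$, with positive eigenvalues $s_1^{(l)}\ge s_2^{(l)}\ge\cdots$ and orthonormal eigenfunctions $\phi_k^{(l)}$. The functions $\psi_k^{(l)}=(s_k^{(l)})^{1/2}\phi_k^{(l)}$ form an orthonormal basis of $\mathcal H(K_l)$. We identify functions with their coordinates in these bases. The RKHS norm is then the Euclidean norm $\|\cdot\|$, and a coefficient surface is a matrix.

Put $Z_{jk}=\int X(s,t)\psi_j^{(1)}(s)\psi_k^{(2)}(t)\,ds\,dt$. The integral in (1) equals $\langle Z,B_0\rangle$, and

$$
\sum_{j,k}\frac{\mathbb EZ_{jk}^2}{s_j^{(1)}s_k^{(2)}}\le\mathbb E\|X\|_{L_2}^2<\infty.\tag{3}
$$

Conversely, every centered random matrix for which this sum is finite arises from a design.

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. For a multilinear map, $\|\cdot\|_F$ is the Frobenius norm of its array in orthonormal bases. The orthogonal projection onto $U$ is $P_U$. A positive integer is *dyadic* if it is a power of two.

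The parameter space is

$$
\mathcal B_R=\Big\{\sum_{l=1}^R\alpha_l\beta_l^T:\ \sum_{l=1}^R\|\alpha_l\|\|\beta_l\|\le1\Big\}=\{B:\operatorname{rank}B\le R,\ \|B\|_*\le1\}.
$$

Any other fixed radius reduces to this one by rescaling $Y$. With $\|B\|_0^2=\mathbb E\langle Z,B\rangle^2$, the excess prediction risk of an estimator is $\mathcal E(\widehat B;B_0)=\|\widehat B-B_0\|_0^2$.

### 2.2 Review of the separable case

Under separability, let $\gamma_{k,\alpha}$ and $\gamma_{k,\beta}$ be the eigenvalues of $C_\alpha$ and $C_\beta$ relative to the two RKHS norms. Yang et al. assume that these decay polynomially, the slower one as $k^{-2r}$. They also assume $\mathbb E\langle Z,B\rangle^4\le M\|B\|_0^4$ for $B$ of rank one. For $R=1$ they obtain $\mathcal E=O_p(n^{-2r/(2r+1)})$ and a matching lower bound. Their estimator is penalized least squares, built from $C_\alpha,C_\beta$ and tuned using the decay exponents. Their bias bound depends on the RKHS norms of the coefficients, so we understand their supremum to be over a ball.

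### 2.3 Objective function

Let $(z_i,y_i)$, $i\le n$, be independent copies of $(Z,Y)$, and let $N=\lfloor n/2\rfloor$. Fix constants with

$$
\tau^2\ge16M\,\mathbb E\|Z\|_F^2,\qquad\kappa\ge2\tau+2\sigma,
$$

where $\tau>0$ and $M$ is the constant in Condition 2 below. Only upper bounds on these moments are needed. The Huber loss $H(u)$ equals $u^2/2$ for $|u|\le\kappa$ and $\kappa|u|-\kappa^2/2$ otherwise. Set $w_i=\mathbf 1\{\|z_{2i}-z_{2i-1}\|_F\le\tau\}$ and define

$$
\widehat B_R\in\arg\min_{B\in\mathcal B_R}\ell_n(B),\qquad
\ell_n(B)=\frac1N\sum_{i=1}^Nw_iH\big(y_{2i}-y_{2i-1}-\langle z_{2i}-z_{2i-1},B\rangle\big).\tag{4}
$$

Differencing removes the intercept and makes the noise symmetric. A measurable minimizer exists because $\mathcal B_R$ is compact and metrizable in the weak topology, in which $\ell_n$ is continuous.

**Rank selection.** If $R$ is unknown, compute $\widehat B_1,\dots,\widehat B_n$ from half of the sample. Let $\widehat B$ be the one that minimizes the objective computed from the other half.

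## 3 Theoretical results: optimal rate of convergence

### 3.1 Preliminary

In coordinates, the slices are the random vectors $Z\beta$ and $Z^T\alpha$. Writing $\lambda_k$ for the $k$th largest eigenvalue, define

$$
\gamma_k=\max\Big\{\sup_{\|\beta\|=1}\lambda_k\big(\operatorname{cov}(Z\beta)\big),\ \sup_{\|\alpha\|=1}\lambda_k\big(\operatorname{cov}(Z^T\alpha)\big)\Big\}.
$$

**Condition 1:** $\gamma_k\asymp k^{-2r}$.

**Condition 2:** $\mathbb E\langle Z,B\rangle^4\le M\|B\|_0^4$ for all $B$ of rank at most $2R$, where $M\ge1$.

The next condition is used only to remove a logarithm.

**Condition 3:** there is a constant $C$ such that, for every $k\ge1$, some subspaces $U,V$ of dimension at most $k$ satisfy $\mathbb E\|P_{U^\perp}ZP_{V^\perp}\|_F^2\le Ck^{2-2r}$.

**Remark 1 (On Conditions 1 and 2).** The eigenvectors of a slice may depend on $\alpha$ or $\beta$ in any way. By (3), $\sum_{j>k}\mathbb E(Z\beta)_j^2=o(s_k^{(1)})$ uniformly over unit vectors $\beta$, and similarly for $\alpha$. Hence $k\gamma_{2k}=o(s_k^{(1)}+s_k^{(2)})$. Kernel eigenvalues are summable, so Condition 1 forces $r>1$. If

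$$
s_k^{(l)}\asymp k^{-2r_l},\qquad r_1\le r_2,\tag{5}
$$

it also forces $r>r_1+1/2$. Condition 2 holds with $M=3$ for every Gaussian design.

**Remark 2 (On Condition 3).** Given Condition 1, Condition 3 holds in each of the following cases.

(i) *The covariance is separable.* Here $\gamma_k=\max\{\gamma_{k,\alpha}\gamma_{1,\beta},\gamma_{1,\alpha}\gamma_{k,\beta}\}$, so $r$ is the exponent of Section 2.2. The leading eigenspaces of the two factors give the bound $Ck^{2-4r}$.

(ii) *In some pair of orthonormal bases, $\mathbb EZ_{jk}^2\le C\max(j,k)^{-2r}$.* Sum over the entries whose indices both exceed the cutoff. An example is a periodic Matérn field with periodic Sobolev kernels. Its entries are uncorrelated with variances of order $j^{-2r_1}k^{-2r_2}(j+k)^{-2\nu}$, and $r=r_1+\nu$.

(iii) *The covariance is arbitrary, (5) holds, and $r\le r_1+r_2+1$.* By (3), the leading kernel eigenspaces give the bound $Cs_k^{(1)}s_k^{(2)}\le Ck^{2-2r}$.

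### 3.2 Optimal rate of convergence

Define

$$
\rho_{n,R}=n^{-\frac{2r}{2r+1}}R^{\frac{2r-1}{2r+1}},\qquad
\bar\rho_{n,R}=n^{-\frac{2r}{2r+1}}\big(R^{2r-1}+\log n\big)^{\frac1{2r+1}}.
$$

In Theorem 1 and its proof, positive constants $c,C,A_0$ depend only on $r,\tau,\kappa$ and the constants in the conditions. In particular, they do not depend on $n$ or $R$.

**Theorem 1.** *Assume Conditions 1–2. Let $\rho=\rho_{n,R}$ if Condition 3 holds, and $\rho=\bar\rho_{n,R}$ otherwise. For all $n\ge2$, $R\ge1$ and $A\ge A_0$,*

$$
\sup_{B_0\in\mathcal B_R}\mathbb P\big(\mathcal E(\widehat B_R;B_0)\ge A\rho\big)\le\exp(-cAn\rho).
$$

*Consequently $\sup_{B_0\in\mathcal B_R}\mathbb E\,\mathcal E(\widehat B_R;B_0)\le C\rho$. If Condition 2 holds for all finite ranks and $n\ge4$, the rank-selected estimator $\widehat B$ satisfies this expectation bound simultaneously for all $R\le n$.*

**Remark 3 (On Theorem 1).** The theorem covers the setting of Section 2.2. Under separability, a singular value decomposition writes any form $\langle Z,B\rangle$ of rank two as a sum of two uncorrelated forms of rank one. By Minkowski's inequality, the rank-one moment condition then gives Condition 2 for $R=1$, with constant $4M$. Remark 2(i) gives Condition 3.

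For comparison with FLR in the tensor product space, take uncorrelated entries with variances $\max(j,k)^{-2r}$. The full covariance has $k$th eigenvalue of order $k^{-r}$, so FLR theory gives $n^{-r/(r+1)}$. For fixed $R$, Theorem 1 gives $n^{-2r/(2r+1)}$.

For the lower bounds, let $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$, and allow the estimator to know the design. Call $\rho_n$ a *lower rate* if

$$
\lim_{a\to0}\liminf_{n\to\infty}\inf_{\tilde B}\sup_{B_0\in\mathcal B_R}\mathbb P\big(\mathcal E(\tilde B;B_0)\ge a\rho_n\big)=1.
$$

**Theorem 2.**

*(a) For every design satisfying Condition 1 and every $R\ge1$, $n^{-2r/(2r+1)}$ is a lower rate.*

*(b) Let the kernels satisfy (5), and let $r>r_1+1/2$. There exist $\zeta>0$ and a fixed Gaussian design satisfying Conditions 1–2 such that $\rho_{n,R}$ is a lower rate for every sequence $R=R_n\le n^\zeta$. If $r>r_1+r_2+1$, the design can be chosen so that $\bar\rho_{n,R}$ is a lower rate, with $\zeta=1/(2r+3)$.*

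Theorems 1 and 2 and Remark 2(iii) establish (2) for $R\le n^\zeta$ and every possible value of $r$. For fixed $R$, they also determine the minimax rate of each individual design: up to constants under Condition 3, and within a factor $(\log n)^{1/(2r+1)}$ otherwise.

**Remark 4 (On the logarithm).** The diagonal of a matrix in $\mathcal B_1$ can be any point of the $\ell_1$ ball. The bilinear model thus contains a variable selection problem, whereas each slice is a regression over an ellipsoid. Selection becomes costly when many correlated diagonal entries are available. Square integrability of $X$ allows enough of them precisely when $r>r_1+r_2+1$.

### 3.3 Covariates of higher order

Let $X$ have $d$ modes, with kernel eigenvalues $s_k^{(l)}\asymp k^{-2r_l}$ and $r_1\le\dots\le r_d$. Let $\mathcal B_R$ consist of the sums $\sum_{l\le R}\alpha_{l1}\otimes\dots\otimes\alpha_{ld}$ with $\sum_l\prod_i\|\alpha_{li}\|\le1$. A slice is obtained by contracting all modes but one against unit vectors, and $\gamma_k$ is the supremum of the $k$th covariance eigenvalue over all slices. Condition 2 is imposed on sums of $2R$ products.

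**Theorem 3.** *Fix $d\ge2$ and $R\ge1$. If $r\le r_1+r_2+1$, every design satisfying Conditions 1–2 has minimax rate $n^{-2r/(2r+1)}$. If $r>r_1+r_2+1$, some Gaussian design satisfying these conditions has the lower rate $n^{-2r/(2r+1)}(\log n)^{1/(2r+1)}$.*

Unlike (4), the estimator used for Theorem 3 depends on the covariance.

## 4 Discussion

The slices of a two-way covariate determine the exponent of the minimax rate of FBLR, whatever the covariance. For bounded rank, the bilinear problem is harder than its hardest slice by at most $(\log n)^{1/(2r+1)}$, and the smoothness of the kernels decides whether this loss can occur.

Three questions remain. Like the theorem of Yang et al., Theorem 1 concerns a global minimizer of a nonconvex problem, and we do not prove that an efficient algorithm attains its rate. For $R>n^\zeta$ the upper bound remains valid, but we do not claim that it is sharp. For $d\ge3$ and $r>r_1+r_2+1$, we have no upper bound matching Theorem 3.

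## Appendix A. Proofs of main theorems

We use symmetrization, the contraction principle and Sudakov's inequality as in Ledoux and Talagrand (1991). The last states that, for $m\ge1$, a set with Gaussian width $w$ can be covered by $e^m$ Euclidean balls of radius $Cw/\sqrt m$.

### A.1 Proof of Theorem 1

The risk is at most $4\mathbb E\|Z\|_F^2\le\tau^2$, and $n\rho\ge1$. By enlarging $A_0$, we may assume that $n$ is large and $\rho\le1$.

Put $G_i=w_i(z_{2i}-z_{2i-1})/\tau$ and $\tilde\epsilon_i=\epsilon_{2i}-\epsilon_{2i-1}$. Let $(G,\tilde\epsilon)$ be a generic copy, so that $\|G\|_F\le1$, and let $\mathbb P_N$ be the empirical measure. Then $\ell_n(B)-\ell_n(B_0)=\mathbb P_NL_B$, where

$$
L_B=H\big(\tilde\epsilon-\tau\langle G,B-B_0\rangle\big)-H(\tilde\epsilon).
$$

With independent random signs $\xi_i$, define

$$
\omega(t)=\mathbb E\sup\Big\{\Big|\frac1N\sum_{i=1}^N\xi_i\langle G_i,B-B'\rangle\Big|:\ B,B'\in\mathcal B_R,\ \|B-B'\|_0<t\Big\}.
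$$

Lemma 4 shows that $\omega(t)\le C(t\sqrt\rho+\rho)$.

Let $\Gamma(t)$ be the supremum of $|\mathbb P_NL_B-\mathbb EL_B|$ over $B\in\mathcal B_R$ with $\|B-B_0\|_0<t$. Since $H$ is $\kappa$-Lipschitz, symmetrization and contraction give $\mathbb E\Gamma(t)\le C\omega(t)$. By Lemma 5(a), these $L_B$ are bounded by $C$ and have second moments at most $Ct^2$. Talagrand's inequality (Bousquet, 2002) therefore gives, with probability at least $1-e^{-x}$,

$$
\Gamma(t)\le2\mathbb E\Gamma(t)+Ct\sqrt{x/n}+Cx/n.
$$

Take $x=cnt^2$ with $c$ small. For $A_0$ large and $t^2\ge A_0\rho$, we obtain $\mathbb P(\Gamma(t)\ge t^2/16)\le e^{-cnt^2}$.

The minimizer satisfies $\mathbb P_NL_{\widehat B_R}\le0$, while $\mathbb EL_B\ge\|B-B_0\|_0^2/4$ by Lemma 5(a). Thus $t/2\le\|\widehat B_R-B_0\|_0<t$ implies $\Gamma(t)\ge t^2/16$. Summing over $t=2^j\sqrt{A\rho}$ gives

$$
\mathbb P(\mathcal E\ge A\rho)\le\sum_{j\ge1}e^{-c4^jAn\rho}\le e^{-cAn\rho}
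$$

once $cA_0\ge1$. Integration yields the expectation bound.

For $\widehat B$, condition on the first half of the sample and apply Lemma 5(b) to the $n$ candidates. The expected risk is at most $C\rho+C\log n/n\le C\rho$. ∎

### A.2 Proof of Theorem 2

By Lemma 7, it suffices to embed a cube of suitable dimension $m$ in the model. The resulting lower rate is $m/n$.

**Part (a).** Let $m=\lceil n^{1/(2r+1)}\rceil$. After transposing if necessary, there is a unit vector $\beta$ such that $\operatorname{cov}(Z\beta)$ has eigenpairs $(\lambda_j,u_j)$ with $\lambda_m\ge\gamma_m/2$. The variables $g_j=u_j^TZ\beta/\sqrt{\lambda_j}$, $j\le m$, are orthonormal. For a sign vector $v$, put $B=t\sum_{j\le m}v_j\lambda_j^{-1/2}u_j\beta^T$. This matrix has rank one and satisfies $\langle Z,B\rangle=t\sum_jv_jg_j$ and $\|B\|_*^2\le2mt^2/\gamma_m\le Cnt^2$. Lemma 7 applies.

**Part (b): the rank.** Choose $\theta\in(0,1]$ with $\theta(2r_2+1)<2r-2r_1-1$, and put $\zeta=\theta/(2r+1+2\theta)$. If $r>r_1+r_2+1$, we can and do take $\theta=1$. With independent standard normal $g_{jk}$, set

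$$
Z_{2j,2k}=j^{-r}g_{jk}\qquad(k\le j^\theta),
$$

and let all other entries be zero. The sum in (3) is at most $C\sum_jj^{-2r+2r_1+\theta(2r_2+1)}<\infty$, so this defines a design.

In every slice the coordinates are independent, and coordinate $2j$ has variance at most $j^{-2r}$. Equality holds when $\beta$ is the second basis vector. Hence Condition 1 holds.

Let $p=\lfloor(n/R^2)^{1/(2r+1)}\rfloor$. Since $R\le n^\zeta$, we have $p\ge1$ and $R\le j^\theta$ for all $j>p$. For signs $v_{jk}$ with $p<j\le2p$ and $k\le R$, set $B_{2j,2k}=tv_{jk}j^r$, with zeros elsewhere. Then $\langle Z,B\rangle=t\sum v_{jk}g_{jk}$, the rank of $B$ is at most $R$, and

$$
\|B\|_*\le\sqrt R\,\|B\|_F\le2^rRp^{r+1/2}t\le2^rt\sqrt n.
$$

Lemma 7 applies with $m=Rp\asymp(nR^{2r-1})^{1/(2r+1)}$ and gives the lower rate $\rho_{n,R}$.

**Part (b): the logarithm.** Suppose $r>r_1+r_2+1$, and choose $\theta'\in(0,1)$ with

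$$
(1+\theta')(1+2r_1+2r_2)<2r-1.
$$

We add entries in the odd diagonal positions of the preceding design. For each level $i\ge1$, let $b_i=\lceil\theta'i\rceil$ and $m_i=2^ib_i$, so that $2m_i\le m_{i+1}\le4m_i$. Take new independent standard normal vectors $h_{il}\in\mathbb R^{b_i}$, $l\le2^i$. For each $l\le2^i$ and each $v\in\{\pm1\}^{b_i}$, create the entry

$$
m_i^{1/2-r}\,b_i^{-1/2}\langle v,h_{il}\rangle.
$$

Place these entries in consecutive odd diagonal positions, in increasing order of level.

Level $i$ has $2^{i+b_i}$ entries. Each has variance $m_i^{1-2r}$ and index at most $C2^{(1+\theta')i}$. The level therefore contributes at most

$$
C\,2^{i\{(1+\theta')(1+2r_1+2r_2)+1-2r\}}
$$

to (3). This is summable, so we again have a design.

Consider the odd coordinates of any slice. The covariance of levels up to $i$ has rank at most $\sum_{i'\le i}m_{i'}\le2m_i$. The covariance of the remaining levels has trace at most $m_i^{1-2r}$. Since the levels are independent, the eigenvalue of index $3m_i$ is at most $m_i^{-2r}$. Thus the $k$th eigenvalue is $O(k^{-2r})$. The odd and even coordinates are independent, so Condition 1 still holds. The cube constructed for the rank is unaffected.

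Now fix a level $i$ and signs $v_1,\dots,v_{2^i}\in\{\pm1\}^{b_i}$. Let $\alpha$ equal $(t\,m_i^{r-1/2}b_i^{1/2})^{1/2}$ at the $2^i$ positions labeled $(l,v_l)$ in that level, and zero elsewhere. The rank-one matrix $B=\alpha\alpha^T$ satisfies

$$
\langle Z,B\rangle=t\sum_{l\le2^i}\langle v_l,h_{il}\rangle,\qquad\|B\|_*=t\,m_i^{r+1/2}b_i^{-1/2}.
$$

These regression functions form a cube of dimension $m_i$.

Take the largest $i$ with $m_i^{2r+1}\le nb_i$, so that $\|B\|_*\le t\sqrt n$. Maximality gives $(4m_i)^{2r+1}>nb_i$. Hence $i\ge c\log n$ and $m_i\ge c(n\log n)^{1/(2r+1)}$. Applying Lemma 7 to the larger of the two cubes gives the lower rate $\bar\rho_{n,R}$. ∎

### A.3 Proof of Theorem 3

The proof of Theorem 2(a) applies to any number of modes. For the logarithmic lower bound, put the matrix of Section A.2 in the entries $Z_{jk1\cdots1}$ and set all others to zero. Slices in the additional modes have covariance of rank at most one, so Condition 1 and the cube are preserved.

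For the upper bound, let $m=\lceil n^{1/(2r+1)}\rceil$ and restrict every mode to its first $D\ge m$ coordinates. Apply Lemma 6 to the map

$$
S(\alpha_1,\dots,\alpha_d)=\langle Z,\alpha_1\otimes\dots\otimes\alpha_d\rangle\in L_2(\mathbb P),
$$

with each $\mathcal U_i$ spanned by the first $m$ coordinates and $\delta=Cm^{-r}$. Hypothesis (i) follows from Condition 1 and (7). By the $d$-way version of (3), each norm in hypothesis (ii) is at most

$$
Cm^{-r_1-r_2}\le Cm^{1-r}\le m^{q/2}\delta.
$$

The resulting packing bound does not depend on $D$, so it passes to the limit.

The set $\mathcal B_R$ lies in the sum of $R$ copies of $\mathcal B_1$. It therefore contains a $Cm^{-r}$-net for $\|\cdot\|_0$ with at most $e^{Cm}$ points, where $C$ now depends on $R$ and $d$. By Lemma 5(b), minimizing $\ell_n$ over this net gives expected risk at most $C(m^{-2r}+m/n)\le Cn^{-2r/(2r+1)}$. ∎

## Appendix B. Main lemmas and their proofs

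### B.1 Main lemmas

It suffices to bound $\omega(t)$ for matrices supported on the first $D$ rows and columns, uniformly in $D$. Indeed, truncation maps $\mathcal B_R$ into itself and converges in Frobenius norm, so monotone convergence applies.

We therefore treat $G$ as a $D\times D$ matrix with $\|G\|_F\le1$. By Lemma 5(a),

$$
\lambda_k\big(\mathbb E\,G\beta\beta^TG^T\big)\le Ck^{-2r}\|\beta\|^2,
$$

and likewise for $G^T$. Condition 3, when assumed, also passes to $G$ after projecting $U$ and $V$ onto $\mathbb R^D$.

For a linear map $A$, put $\Lambda(A)=\log\det(I+A^*A)$. Composition with contractions does not increase $\Lambda$. The function $S\mapsto\log\det(I+S)$ is monotone and subadditive on positive semidefinite matrices. Together with Bernoulli's inequality, this gives

$$
\begin{gathered}
\Lambda(tA)\le\max(1,|t|^2)\Lambda(A),\qquad
\Lambda(A+A')\le2\Lambda(A)+2\Lambda(A'),\\
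\Lambda([A_1,\dots,A_R])\le\sum_l\Lambda(A_l).
\end{gathered}\tag{6}
$$

Comparison with an integral gives

$$
\sum_{j\ge1}\log(1+t^2j^{-2r})\le Ct^{1/r}\qquad(t\ge0).\tag{7}
$$

The first lemma finds one low-dimensional reduction that works for all slices $G\beta$ at once.

**Lemma 1.** *For each integer $k\ge1$ there are a subspace $U$ of dimension at most $Ck$, at most $Ck$ linear functionals $f_j$, and deterministic matrices $M_j$, such that $W=P_{U^\perp}G-\sum_jf_j(G)M_j$ satisfies*

$$
\|\mathbb EW^TW\|_{\rm op}\le4k^{1-2r},\qquad\mathbb E\|W\|_F^2\le1,\qquad\|W\|_{\rm op}\le C\sqrt k\ \text{ a.s.}
$$

Define the sample map $T(B)=N^{-1/2}(\langle G_i,B\rangle)_{i\le N}$, and write $T(\alpha,\beta)=T(\alpha\beta^T)$. Note that $\|T\|_F\le1$. Let $k_*$ be the largest dyadic integer with $k_*^{2r}\le N/\log N$, and put $\eta=k_*^{1/2-r}$.

**Lemma 2.** *There is an event $\Omega$, of probability at least $1-C/n$, on which the following holds. For dyadic $k\le k_*$ there are increasing subspaces $U_k,V_k\subset\mathbb R^D$ and $F_k\subset\mathbb R^N$, of dimension at most $Ck$, such that for all $\alpha,\beta$,*

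$$
\begin{aligned}
\|P_{F_k^\perp}T(P_{U_k^\perp}\,\cdot\,,\beta)\|_F^2&\le Ck^{1-2r}\|\beta\|^2,\\
\|P_{F_k^\perp}T(\alpha,P_{V_k^\perp}\,\cdot\,)\|_F^2&\le Ck^{1-2r}\|\alpha\|^2.
\end{aligned}\tag{8}
$$

*Moreover, for all $x\in\mathbb R^D$,*

$$
\max\{\Lambda(T(\cdot,x)),\ \Lambda(T(x,\cdot))\}\le C\|x\|^{1/r}+C\eta^2\|x\|^2.\tag{9}
$$

**Lemma 3.** *On $\Omega$, for every dyadic $m$, the set $T(\mathcal B_R)$ can be covered by $e^{Cm}$ balls of radius $C\delta_m$, where*

$$
\delta_m=(R^{2r-1}+\log n)^{1/2}m^{-r}+\eta\sqrt{\log n/m}.
$$

*Under Condition 3, one may instead take random radii with $\mathbb E\delta_m\le C(R^{r-1/2}m^{-r}+\eta m^{-1/2})$.*

**Lemma 4.** *For $\rho\le1$ as in Theorem 1 and all $t>0$, $\omega(t)\le C(t\sqrt\rho+\rho)$.*

### B.2 Proof of Lemma 1

For $z\in\mathbb C^D$, define the complex linear map $A_z:\mathbb C^D\to L_2(\mathbb P)$ by $A_zx=x^TGz$. The eigenvalue bound and (7) give $\Lambda(A_z)\le C\|z\|^{1/r}$ for real $z$. By (6), the same holds for complex $z$.

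Put $\mu=k^{1-2r}$. Since $1/r<2$, the function $\Lambda(A_z)-\mu\|z\|^2$ attains a nonnegative maximum at some $z_*$. Write $A=A_{z_*}$. From $\mu\|z_*\|^2\le\Lambda(A)\le C\|z_*\|^{1/r}$ we obtain

$$
\|z_*\|\le Ck^r,\qquad\Lambda(A)\le Ck.\tag{10}
$$

Let $S=I+A^*A$. For $h\in\mathbb C^D$ and a complex variable $t$, differentiation gives

$$
\begin{aligned}
\partial_t\partial_{\bar t}\,\Lambda(A+tA_h)\big|_{t=0}
&=\operatorname{tr}\big\{S^{-1}A_h^*(I-AS^{-1}A^*)A_h\big\}\\
&=\big\|(I+AA^*)^{-1/2}A_hS^{-1/2}\big\|_F^2.
\end{aligned}
$$

The Laplacian is nonpositive at a maximum. Hence

$$
\big\|(I+AA^*)^{-1/2}A_hS^{-1/2}\big\|_F^2\le\mu\|h\|^2\qquad\text{for every }h.\tag{11}
$$

Let $Au_j=a_jf_j$, $j\le q$, be the singular triples of $A$ with $a_j>1$. By (10), $q\le Ck$. Let $U\subset\mathbb R^D$ be spanned by the real and imaginary parts of the $u_j$. Put $Q=P_{U^\perp}$, and let $\Pi$ project onto the span of the $f_j$. Then

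$$
\|S^{1/2}Q\|_{\rm op}^2\le2,\qquad(I+AA^*)^{-1}\succeq\tfrac12(I-\Pi)+\tfrac12\sum_ja_j^{-2}f_jf_j^*.
$$

Set $M_j=\mathbb E(\bar f_jQG)$ and $W=QG-\sum_jf_jM_j$. The images of the standard basis under $A_hQ$ are the coordinates of $QGh$. Thus (11) and the last display give

$$
\mathbb E\|Wh\|^2+\sum_ja_j^{-2}\|M_jh\|^2\le4\mu\|h\|^2.\tag{12}
$$

This proves the first bound. The second holds because each entry of $W$ is an orthogonal projection in $L_2(\mathbb P)$ of the corresponding entry of $QG$.

For the third bound, note that $a_jf_j=u_j^TGz_*$. Therefore $\sum_ja_j^2|f_j|^2\le\|Gz_*\|^2\le Ck^{2r}$ almost surely. The Cauchy–Schwarz inequality and (12) yield

$$
\Big\|\sum_jf_jM_jh\Big\|\le Ck^r\sqrt\mu\,\|h\|=C\sqrt k\,\|h\|.
$$

Finally, replace $W$ by its real part. This preserves the three bounds and at most doubles the number of functionals. ∎

### B.3 Proof of Lemma 2

Fix a dyadic $k\le k_*$, and let $W_i$ be the matrix of Lemma 1 evaluated at $G_i$. We have $\mathbb E(W^TW)^2\preceq Ck\,\mathbb EW^TW$. Lemma 8 therefore applies to $\sum_i(W_i^TW_i-\mathbb EW^TW)$ with $b=Ck$, $v=CNk^{2-2r}$ and $h=k^{2r-1}\le N$. Taking $x=3\log N$, with probability at least $1-CN^{-2}$,

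$$
\Big\|\frac1N\sum_iW_i^TW_i\Big\|_{\rm op}\le4k^{1-2r}+Ck^{1-r}\sqrt{\frac{\log N}N}+\frac{Ck\log N}N\le Ck^{1-2r}.
$$

Let $F$ be spanned by the vectors $(f_j(G_i))_{i\le N}$. Then

$$
P_{F^\perp}T(P_{U^\perp}\alpha,\beta)=N^{-1/2}P_{F^\perp}(\alpha^TW_i\beta)_{i\le N},
$$

which gives the first inequality in (8). Repeat the argument for $G^T$, add the two spaces $F$, and take a union bound over $k$. Replacing each subspace by its sum with its predecessors makes the sequences increasing. It preserves (8) and dimension bounds of order $k$.

By (8), $T(\cdot,x)$ is within Frobenius distance $Ck^{1/2-r}\|x\|$ of a map of rank at most $Ck$, for every dyadic $k\le k_*$. Its Frobenius norm is also at most $\|x\|$. Hence its $j$th squared singular value is at most $Cj^{-2r}\|x\|^2$ for $j\le Ck_*$, and the remaining ones sum to at most $C\eta^2\|x\|^2$. The same holds for $T(x,\cdot)$. Now (7) gives (9). ∎

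### B.4 Proof of Lemma 3

**Step 1: a bound for rank $R$.** Let $T'$ be any bilinear map satisfying (9), and let $U,V$ have dimension at most $Cm/R$. We claim that $T'(\mathcal B_R)$ can be covered by $e^{Cm}$ balls of radius $C\delta$, where

$$
\delta=R^{r-1/2}m^{-r}+\eta m^{-1/2}+\frac{\sqrt R}m\big\|T'|_{U^\perp\times V^\perp}\big\|_F.\tag{13}
$$

For $a=(\alpha_l)_{l\le R}$ and $b=(\beta_l)_{l\le R}$, put $S(a,b)=\sum_lT'(\alpha_l,\beta_l)$. Balancing the norms of the factors shows that $T'(\mathcal B_R)\subset\{S(a,b):\|a\|,\|b\|\le1\}$. For $\|b\|\le1$, (6), (9) and Hölder's inequality give

$$
\Lambda(S(\cdot,b)/\delta)\le C\delta^{-1/r}\sum_l\|\beta_l\|^{1/r}+\frac{C\eta^2}{\delta^2}\le CR^{1-\frac1{2r}}\delta^{-1/r}+\frac{C\eta^2}{\delta^2}\le Cm.
$$

The same holds in the other argument. The restriction of $S$ to $(U^R)^\perp\times(V^R)^\perp$ has Frobenius norm $\sqrt R\,\|T'|_{U^\perp\times V^\perp}\|_F\le m\delta$. Lemma 6, with $Cm$ in place of $m$, proves the claim.

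**Step 2: the bound under Condition 3.** Take $T'=T$ and the subspaces of Condition 3 for $k=\lfloor m/R\rfloor$, with $U=V=\{0\}$ if $k=0$. Since $r>1$,

$$
\mathbb E\big\|T|_{U^\perp\times V^\perp}\big\|_F\le C(k+1)^{1-r}\le C(m/R)^{1-r}.
$$

Substitution in (13) proves the second assertion of the lemma.

**Step 3: the general bound after a projection.** Let $l=\min(m,k_*)$, and define

$$
T_0=P_{F_l^\perp}T,\qquad T_2(B)=T_0(P_{U_l^\perp}BP_{V_l^\perp}),\qquad T_1=T_0-T_2.
$$

By (6), $T_1$ satisfies (9). We show that the last term of (13) for $T_1$ can be made at most $CR^{r-1/2}m^{-r}$.

If $m<R$, take $U=V=\{0\}$. The bound follows from $\|T_1\|_F\le1$ and $r>1$.

If $m\ge R$, let $k$ be the largest dyadic integer not exceeding $\min(m/R,k_*)$, and take $U=U_k$, $V=V_k$. If $k=l$, the restriction of $T_1$ vanishes. Otherwise $k<k_*$, so $k>m/(2R)$. The space $(U_k^\perp\otimes V_k^\perp)\ominus(U_l^\perp\otimes V_l^\perp)$ is the orthogonal sum of

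$$
(U_{2j}\ominus U_j)\otimes V_j^\perp\quad\text{and}\quad U_{2j}^\perp\otimes(V_{2j}\ominus V_j)
$$

over dyadic $j$ with $k\le j<l$. In each summand, one factor has dimension at most $Cj$. Summing (8) over an orthonormal basis of that factor, and using $F_j\subset F_l$, gives

$$
\big\|T_1|_{U_k^\perp\times V_k^\perp}\big\|_F^2\le C\sum_{j\ge k,\ j\text{ dyadic}}j^{2-2r}\le C(m/R)^{2-2r}.
$$

This is the required bound.

Next write $T_2(B)=(\langle A_i,B\rangle)_{i\le N}$. By (8), both $\|\sum_iA_iA_i^T\|_{\rm op}$ and $\|\sum_iA_i^TA_i\|_{\rm op}$ are at most $Cl^{1-2r}$. Also $\sum_i\|A_i\|_F^2\le1$. For independent standard normal $g_i$, Lemma 8 gives

$$
\mathbb E\sup_{\|B\|_*\le1}\sum_ig_i\langle A_i,B\rangle=\mathbb E\Big\|\sum_ig_iA_i\Big\|_{\rm op}\le Cl^{1/2-r}\sqrt{\log n}.
$$

Since $l^{1/2-r}\le m^{1/2-r}+\eta$, Sudakov's inequality covers $T_2(\mathcal B_R)$ by $e^m$ balls of radius $C\delta_m$. Adding the two covers shows that $P_{F_l^\perp}T(\mathcal B_R)$ is covered by $e^{Cm}$ sets of diameter at most $C_0\delta_m$, for some constant $C_0\ge1$.

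**Step 4: removing the projection.** We construct partitions of $T(\mathcal B_R)$ into sets of diameter at most $(C_0+1)\delta_m$, by induction over dyadic $m$. For $m=1$, the whole set has diameter at most $2\le2\delta_1$.

A cell at level $m/2$ has diameter at most $2^r(C_0+1)\delta_m$. Since $\dim F_l\le Cm$, a volume comparison covers its projection onto $F_l$ by $e^{Cm}$ sets of diameter $\delta_m$. Refine the cell by this cover and by the cover from Step 3. The new cells have diameter at most $(C_0+1)\delta_m$.

The logarithm of the number of cells increases by at most $Cm$ at level $m$. In total it is at most $C(m+m/2+\cdots)\le2Cm$. ∎

### B.5 Proof of Lemma 4

Let $\mathcal D=\{T(B-B'):B,B'\in\mathcal B_R,\ \|B-B'\|_0<t\}$ and $\hat t=\sup_{x\in\mathcal D}\|x\|$. We have $|\langle G,B-B'\rangle|\le2$. Lemma 5(a), symmetrization and contraction give

$$
\mathbb E\hat t^{\,2}\le Ct^2+C\omega(t).\tag{14}
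$$

On $\Omega$, Lemma 3 provides a $C\delta_m$-net of $\mathcal D$, contained in $\mathcal D$, with at most $e^{Cm}$ points. Let $\pi_mx$ be a net point nearest to $x$. Choose dyadic $m_0\in[n\rho,2n\rho)$ and $m_1\in[n,2n)$. With sums over dyadic $m$,

$$
x=\pi_{m_0}x+\sum_{m_0\le m<m_1}(\pi_{2m}x-\pi_mx)+(x-\pi_{m_1}x).
$$

For $e^{Cm}$ vectors $u$ of norm at most $b$, we have $\mathbb E_\xi\max_u|\langle\xi,u\rangle|\le Cb\sqrt m$. Apply this to all terms but the last, and use $\|\xi\|=\sqrt N$ for the last. On $\Omega^c$ the supremum defining $\omega$ is at most $2$. It follows that

$$
\omega(t)\le C\sqrt\rho\;\mathbb E\hat t+\frac C{\sqrt n}\sum_{m_0\le m\le m_1}\sqrt m\;\mathbb E\delta_m+\frac Cn.
$$

Let $\chi=R^{2r-1}$ under Condition 3 and $\chi=R^{2r-1}+\log n$ otherwise. Then $n\rho=(n\chi)^{1/(2r+1)}$, and the middle term is at most

$$
Cn^{-1/2}\big(\chi^{1/2}m_0^{1/2-r}+\eta\log^{3/2}n\big)\le C\rho+Cn^{-1+\frac1{4r}}\log^2n\le C\rho,
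$$

because $4r>2r+1$. Together with (14), this gives

$$
\omega(t)\le C\sqrt\rho\,\sqrt{t^2+\omega(t)}+C\rho.
$$

Solving for $\omega(t)$ completes the proof. ∎

## Appendix C. Auxiliary lemmas and their proofs

### C.1 Auxiliary lemmas

**Lemma 5 (Properties of the loss).** *The following statements hold for any number of modes. Assume $\|B_0\|_F\le1$. Call $B$ admissible if $\|B\|_F\le1$ and $B-B_0$ satisfies the inequality in Condition 2.*

*(a) For every $B$, $\tau^2\mathbb E\langle G,B\rangle^2\le2\|B\|_0^2$. For admissible $B$,*

$$
\tfrac14\|B-B_0\|_0^2\le\mathbb EL_B\le\|B-B_0\|_0^2,\qquad|L_B|\le2\kappa\tau,\qquad\mathbb EL_B^2\le2\kappa^2\|B-B_0\|_0^2.
$$

*(b) If $\tilde B$ minimizes $\ell_n$ over a finite deterministic set $\mathcal N$ of admissible points, then*

$$
\mathbb E\|\tilde B-B_0\|_0^2\le C\min_{B\in\mathcal N}\|B-B_0\|_0^2+\frac{C\log(2|\mathcal N|)}n.
$$

**Lemma 6 (Covering a multilinear image).** *Let $S$ be a $d$-linear map between finite-dimensional Euclidean spaces. Let $m\ge1$ and $\delta>0$, and let $\mathcal U_i$ be a subspace of the $i$th factor of dimension at most $m$. Assume the following whenever the fixed arguments have norm at most one.*

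*(i) Every linear map $A$ obtained by fixing $d-1$ arguments satisfies $\Lambda(A/\delta)\le m$.*

*(ii) For $q\ge2$, every $q$-linear map obtained by fixing $d-q$ arguments and restricting the others to $\mathcal U_i^\perp$ has Frobenius norm at most $m^{q/2}\delta$.*

*Then every $C\delta$-separated subset of $\{S(a_1,\dots,a_d):\|a_i\|\le1\}$ has at most $e^{Cm}$ points, where $C$ depends only on $d$. In particular, this set is covered by $e^{Cm}$ balls of radius $C\delta$.*

**Lemma 7 (Lower bound from a cube).** *Let $\epsilon\sim N(0,\sigma^2)$, and let $g_1,\dots,g_m$ be orthonormal in $L_2(\mathbb P)$, with $m\ge8$. Suppose that for all $v\in\{\pm1\}^m$ and $0<t\le c_0n^{-1/2}$, some $B\in\mathcal B_R$ satisfies $\langle Z,B\rangle=t\sum_jv_jg_j$. Then, for $0<a\le c_0^2/8$,*

$$
\inf_{\tilde B}\sup_{B_0\in\mathcal B_R}\mathbb P\big(\mathcal E(\tilde B;B_0)\ge am/n\big)\ge1-\frac{128a}{\sigma^2\log2}-\frac8m.
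$$

**Lemma 8 (Matrix Bernstein inequality).** *Let $S$ be a sum of independent centered random matrices, each of operator norm at most $b$. Suppose that $\|\mathbb ESS^T\|_{\rm op}\le v$, $\|\mathbb ES^TS\|_{\rm op}\le v$ and $\mathbb E\|S\|_F^2\le hv$, with $h\ge1$. Then, for $x\ge1$ and an absolute constant $C$,*

$$
\mathbb P\big(\|S\|_{\rm op}>C(\sqrt{vx}+bx)\big)\le Che^{-x}.
$$

*A centered Gaussian matrix with the same second moment bounds satisfies $\mathbb E\|S\|_{\rm op}\le C\sqrt{v\log(2h)}$.*

The first assertion is Theorem 7.3.1 of Tropp (2015), after enlarging one variance matrix by a rank-one term so that its norm equals $v$. The second follows from the central limit theorem and integration of the tail.

### C.2 Proofs of auxiliary lemmas

**Proof of Lemma 5.** Let $f=\langle z_2-z_1,B\rangle$. Then $\mathbb Ef^2=2\|B\|_0^2$, which gives the first assertion.

If $B$ satisfies the inequality in Condition 2, then $\mathbb Ef^4\le(2M+6)\|B\|_0^4\le8M\|B\|_0^4$. Markov's inequality gives $\mathbb P(w_1=0)\le1/(8M)$. By the Cauchy–Schwarz inequality, $\mathbb E(1-w_1)f^2\le\|B\|_0^2$. Hence

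$$
\|B\|_0^2\le\tau^2\mathbb E\langle G,B\rangle^2\le2\|B\|_0^2.\tag{15}
$$

Let $\varphi(u)=\mathbb E\{H(\tilde\epsilon-u)-H(\tilde\epsilon)\}$. Symmetry gives $\varphi'(0)=0$. The derivative $\varphi'$ is Lipschitz, with $\varphi''(u)=\mathbb P(|\tilde\epsilon-u|\le\kappa)$ almost everywhere. For $|u|\le2\tau$, Chebyshev's inequality shows that this probability is at least $1/2$. Thus $u^2/4\le\varphi(u)\le u^2/2$ on that interval.

Condition on $G$ and apply (15) to $B-B_0$ to obtain the bounds on $\mathbb EL_B$. The other two bounds in (a) hold because $H$ is $\kappa$-Lipschitz.

For (b), Bernstein's inequality and (a) show that, with probability at least $1-e^{-x}$, every $B\in\mathcal N$ satisfies

$$
|\mathbb P_NL_B-\mathbb EL_B|\le\tfrac18\|B-B_0\|_0^2+\frac{C\{x+\log(2|\mathcal N|)\}}n.
$$

Compare $\tilde B$ with the point of $\mathcal N$ nearest to $B_0$, use (a), and integrate over $x$. ∎

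**Proof of Lemma 6.** Let $\pi$ be the Gaussian measure with covariance $I/m$ on the product of the $d$ factors. We show that the preimage of a $C\delta$-ball about any point $S(a)$ of the set has $\pi$-measure at least $e^{-Cm}$.

For a linear map $A$ on a subspace, call a random vector $u$ in that subspace *adapted to $A$* if it is centered Gaussian with covariance $m^{-1}(I+A^TA/\delta^2)^{-1}$. This covariance is at most $I/m$. Direct calculation gives, for any $x$ in the subspace,

$$
\mathbb E\|Au\|^2\le\frac{\delta^2}m\Lambda(A/\delta),\qquad
\operatorname{KL}\big(\operatorname{law}(x+u)\,\|\,N(0,I/m)\big)\le\frac{m\|x\|^2+\Lambda(A/\delta)}2.\tag{16}
$$

Fix $a=(a_1,\dots,a_d)$ with $\|a_i\|\le1$. For $i=1,\dots,d$ in turn, draw $u_i\in\mathcal U_i$ adapted to the restriction of $S(b_1,\dots,b_{i-1},\cdot,a_{i+1},\dots,a_d)$, and set $b_i=a_i+u_i$. Given $b$, draw independent $v_i\in\mathcal U_i^\perp$ adapted to the restrictions of $S(b_1,\dots,b_{i-1},\cdot,b_{i+1},\dots,b_d)$.

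Since $\dim\mathcal U_i\le m$, the conditional mean of $\|b_i\|^2$ given the earlier draws is at most $2$. Hence $\Xi=\prod_i(1+\|b_i\|^2)$ satisfies $\mathbb E\Xi\le3^d$. By (i) and (6), each of the $2d$ linear maps used above satisfies $\Lambda(A/\delta)\le m\Xi$.

Telescope $S(b)-S(a)$, and expand $S(b+v)-S(b)$ by multilinearity. By (16), each of the $d$ telescoping terms and each term containing exactly one $v_i$ has second moment at most $3^d\delta^2$. By (ii) and conditional independence, a term containing $q\ge2$ of the $v_i$ has second moment at most $m^{-q}\,m^q\delta^2\,\mathbb E\Xi\le3^d\delta^2$. Thus the law $Q$ of $b+v$ gives probability at least $1/2$ to

$$
E_a=\{x:\|S(x)-S(a)\|\le C_1\delta\},
$$

for a constant $C_1$ depending only on $d$.

Apply the chain rule for relative entropy to the $2d$ components of $b+v$ in the subspaces $\mathcal U_i$ and $\mathcal U_i^\perp$, in the order in which they were drawn. By (16),

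$$
\operatorname{KL}(Q\|\pi)\le dm/2+d\,3^dm.
$$

Since $\operatorname{KL}(Q\|\pi)\ge Q(E_a)\log\{1/\pi(E_a)\}-\log2$, we obtain $\pi(E_a)\ge e^{-Cm}$. Points $S(a)$ at mutual distances greater than $2C_1\delta$ have disjoint sets $E_a$, so there are at most $e^{Cm}$ of them. A maximal separated subset gives the cover. ∎

**Proof of Lemma 7.** The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives $J\ge2^{m/8}$ sign vectors that differ pairwise in at least $m/8$ coordinates. Take $t^2=8a/n$ and $\mu_0=0$.

The corresponding coefficients have squared $\|\cdot\|_0$-distances between $4am/n$ and $32am/n$. The Kullback–Leibler divergences between the laws of the sample are therefore at most $16am/\sigma^2$. An estimator with $\mathcal E<am/n$ identifies the true coefficient among these $J$ points. By Fano's inequality, the maximal probability of failure is at least

$$
1-\frac{16am/\sigma^2+\log2}{\log J}\ge1-\frac{128a}{\sigma^2\log2}-\frac8m.\qquad∎
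$$
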